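\documentclass[]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=2cm]{geometry}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\hfill$\blacksquare$\end{trivlist}}

\title{How Sparse Can Uniform Messages Be?\\ A Three-Halves Law for Randomly Rotated Transforms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we ask when a source model used in non-adaptive distributed compression contains any source at all.
The model requires $n$ messages to be jointly $k$-sparse in an orthonormal transform, and each of them to be exactly uniform on a common interval.
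Many standard transforms allow this with $k=1$.
We show that, for large even $n$, after any transform is rotated through an angle $\delta\le 1$ in random planes, the least possible $k$ is with high probability at least $\delta^{3/2}n$, up to a constant and a power of $\log(e/\delta)$.
For $n$ a power of two, we give an explicit transform for which this bound is tight, up to powers of $\log n$, at every such $\delta$.
Finally, we determine the least sparsity for rotated Haar wavelets to the same accuracy. It is $1+\delta^{3/2}n+(\delta n)^{2/3}$, with a change of regime at $\delta=n^{-2/5}$.
\end{abstract}

\section{Introduction}
\label{sec:Intro}

In this paper, we examine the source model that Nabaee and Labeau use for data gathering in sensor networks \cite{NL}.
As in related work \cite{WGR,NL1}, the $n$ messages are assumed to be $k$-sparse in an orthonormal transform $\phi$, and this is what network coding exploits.
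In \cite{NL}, each message is also assumed to be uniform on $[-q_{\max},q_{\max}]$, and this fixes the cost of packet forwarding.
The two methods are compared with $k$ treated as a free parameter.
We ask how small $k$ can be when both assumptions hold.

If $\phi$ has a column whose entries have equal magnitudes, then a uniform multiple of that column gives $k=1$.
This covers the Hadamard, Haar wavelet and usual discrete cosine transforms.
However, it relies on exact equalities between the entries of $\phi$.
To see what remains without them, we follow the idea of smoothed analysis \cite{ST} and perturb the transform by a random rotation through an angle $\delta$.

Whether a given set supports a distribution with given marginals is a classical question \cite{Strassen}.
For a hyperplane it is the problem of joint mixability, whose solution for uniform marginals is contained in \cite{WW}.
Saunderson et al.\ \cite{SCPW} study the subspaces that support a vector with equal variances, which is a necessary condition here.
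Every correlation matrix is attained with uniform marginals when $n\le 9$ \cite{DL}, but not when $n\ge 12$ \cite{WWW}.
These results concern a single subspace or correlation matrix, whereas a sparse source may move among $\binom nk$ subspaces.

Unions of subspaces do appear in projection pursuit.
Following \cite{DF}, Bickel, Kur and Nadler \cite{BKN} showed that sufficiently sparse projections of Gaussian data have asymptotically Gaussian histograms.
This suggests that a fully random transform admits no very sparse uniform source.
Such limit theorems do not detect a rotation with $\delta\to0$, since a rotated flat column still gives asymptotically uniform marginals.
We know of no earlier upper or lower bound on the sparsity in this regime.

We find that the obstruction lies within a distance of about $\delta^{3/2}$ from the ends of the message range.
In section~\ref{sec:Model}, we define the problem.
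In section~\ref{sec:Lower}, we prove, for large even $n$ and every nominal transform, that $k$ must be at least about $\delta^{3/2}n$ with high probability.
In section~\ref{sec:Layers}, we describe a layered construction of sparse vectors, for $n$ a power of two.
It leads to matching upper bounds, up to logarithmic factors, in section~\ref{sec:Analysis}, where we also settle the case of Haar wavelets.
Section~\ref{sec:Conclusion} concludes the paper.

\section{Source Model and Notation}
\label{sec:Model}

We normalize $q_{\max}=1$.
A \textit{uniform source} is a random vector $X\in\R^n$ such that each message $X_v$ is uniform on $[-1,1]$.
A vector $x$ is \textit{$k$-sparse in $\phi$} if $\phi^Tx$ has at most $k$ non-zero entries. We study
\begin{equation}
k^*(\phi)=\min\{k:\ \text{some uniform source is almost surely $k$-sparse in }\phi\},
\end{equation}
which lies between $1$ and $n$.

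Throughout, $n$ is even and larger than an absolute constant, and $\ell=\ln n$.
The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences, and $o(\cdot)$ refers to $n\to\infty$, uniformly in all other parameters.
We write $\norm{\cdot}$ for Euclidean and operator norms, $x_K$ for the restriction of $x$ to a set $K$ of nodes, and $x\one_K$ for this restriction extended by zeros.

Let $J_0$ be the direct sum of $n/2$ planar rotations through $\pi/2$.
Let $J=\Gamma J_0\Gamma^T$, with $\Gamma$ uniform on $SO(n)$, so that $J$ is orthogonal and skew-symmetric.
For a nominal transform $\phi_0$ and $0<\delta\le1$, we put
\begin{equation}
O_\delta=\cos\delta\cdot\mathrm{Id}+\sin\delta\cdot J,\qquad \phi_\delta=O_\delta\phi_0 .
\end{equation}
Thus $O_\delta$ turns every vector through the angle $\delta$.
The source is chosen after $J$ and may depend on it.

We use two standard facts; see \cite[Chapter 5]{Meckes} for the concentration inequalities.
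First, for a fixed unit vector $x$, the vector $Jx$ is uniform on the unit sphere of $x^\perp$. In particular, for any fixed $x$ and $v$,
\begin{equation}\label{Eq:sphere}
\Prob\big(|(Jx)_v|>\ell\norm{x}/\sqrt n\big)\le 2e^{-\ell^2/4}.
\end{equation}
Second, if a real function $h(J)$ is $\Lambda$-Lipschitz in the Frobenius norm, then concentration on $SO(n)$ gives
\begin{equation}\label{Eq:conc}
\Prob\big(|h-\E h|>s\big)\le 2e^{-cns^2/\Lambda^2}.
\end{equation}

\section{A Lower Bound for Every Transform}
\label{sec:Lower}

A uniform source must put mass close to $\pm1$ without ever crossing these values.
The rotation blurs a vector of root-mean-square amplitude $a$ by about $\delta a$, so a very thin layer at $\pm1$ can only be filled by vectors of small amplitude.
We will see that vectors of amplitude at most $a$ supply a mass of only $O(a^3)$ to that layer.
The two scales meet at $a=\delta^{1/2}$, which gives the exponent in the following theorem.

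\begin{theorem}\label{th:lower}
For every orthonormal $\phi_0$ and every $0<\delta\le1$, with probability at least $1-1/n$,
\begin{equation}
k^*(\phi_\delta)\ \ge\ \frac{c\,\delta^{3/2}\,n}{\ln^{7/4}(e/\delta)} .
\end{equation}
\end{theorem}

\begin{proof}
Let $\lambda=\ln(e/\delta)$. For a small absolute constant $c_1\le1/4$, put
\[
a=c_1\delta^{1/2}\lambda^{-1/4},\qquad t=16a^3\le\tfrac14,\qquad \eta=t^{3/2}/10 .
\]
Let $N(z)=\#\{v:|z_v|\ge1-t\}$ and $\mathcal A=\{z\in[-1,1]^n:N(z)\ge tn/2\}$.

\textit{Step 1: every uniform source visits $\mathcal A$ with a norm above $a\sqrt n$.}
If $\norm X\le a\sqrt n$, then at least $3n/4$ messages satisfy $|X_v|\le2a$.
The expected number of such messages is $2an$, so this event has probability at most $8a/3$.
On the same event, $N(X)\le a^2n/(1-t)^2\le2a^2n$.
It therefore contributes at most $tn/3$ to $\E N(X)=tn$.
Hence, with positive probability, $\norm X>a\sqrt n$ and $X\in\mathcal A$.

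\textit{Step 2: a Gaussian vector stays away from $\mathcal A$.}
Let $W$ have independent normal entries, with arbitrary means and a common standard deviation $\sigma\ge a\delta/2$.
Put $h=3t/\sigma$ and $r=\sqrt{2\ln(16/t)}$.
Then $h\le96c_1^2/\sqrt\lambda$ and $r^2\le6(\lambda+\ln(1/c_1))$, so we can fix $c_1$ such that $h(r+2)\le1/2$.

Let $\bar\Phi$ be the standard normal tail and $\zeta=(1+t-\E W_v)/\sigma$. Then
\[
\Prob(1-2t\le W_v\le1+t)=\bar\Phi(\zeta-h)-\bar\Phi(\zeta).
\]
If $\zeta>r+1$, this is at most $\bar\Phi(r)\le t/16$.
Otherwise it is at most $(e^{1/2}-1)\bar\Phi(\zeta)\le\frac34\Prob(W_v>1+t)$, because $-(\ln\bar\Phi)'(s)\le1+\max(s,0)$.
The same holds at the negative end, so
\[
\Prob(1-2t\le|W_v|\le1+t)\le\tfrac34\Prob(|W_v|>1+t)+t/8 .
\]
Let $N_1$ and $N_2$ count the nodes with $1-2t\le|W_v|\le1+t$ and with $|W_v|>1+t$, respectively.
By independence, $\E\,2^{N_1-2N_2}\le e^{tn/8}$.

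If $\norm{W-z}\le\eta\sqrt n$ for some $z\in\mathcal A$, then $|W_v-z_v|>t$ at no more than $tn/100$ nodes.
In that case $N_1\ge0.49tn$ and $N_2\le0.01tn$. Markov's inequality gives
\begin{equation}\label{Eq:gauss}
\Prob\big(\mathrm{dist}(W,\mathcal A)\le\eta\sqrt n\big)\le e^{tn/8}\,2^{-0.47tn}\le e^{-tn/5}.
\end{equation}

\textit{Step 3: so does a rotated vector.}
Fix $x$ with $a\sqrt n\le\norm x\le\sqrt n$, and let $\sigma=\sin\delta\,\norm x/\sqrt n\in[a\delta/2,1]$.
Take $R\sim\chi_{n-1}$ and $G\sim\mathcal N(0,1)$, independent of each other and of $J$.
The vector $(R\,Jx+Gx)/\norm x$ is standard Gaussian, so Step 2 applies to
\[
W=\cos\delta\cdot x+\sigma(R\,Jx+Gx)/\norm x .
\]
We have $\norm{W-O_\delta x}\le|R-\sqrt n|+|G|$.
The right side is independent of $J$, and it is at most $\eta/2$ with probability at least $c\eta^2$.
By (\ref{Eq:gauss}),
\begin{equation}\label{Eq:rot}
\Prob\big(\mathrm{dist}(O_\delta x,\mathcal A)\le\eta\sqrt n/2\big)\le C\eta^{-2}e^{-tn/5}.
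\end{equation}

\textit{Step 4: union bound.}
Let $k=\lfloor c_2tn/\ln(1/t)\rfloor$, with $c_2$ small.
Since $\ln(1/t)\le C\lambda$, it suffices to show that $k^*(\phi_\delta)>k$.
We may assume $k\ge1$, so that $\ln(1/t)\le c_2tn$.
The vectors that are $k$-sparse in $\phi_0$ and have norm in $[a\sqrt n,\sqrt n]$ contain an $(\eta\sqrt n/2)$-net of size at most $(5en/(k\eta))^k$.
For $c_2$ small enough,
\[
k\ln\frac{5en}{k\eta}+\ln\frac{C}{\eta^2}\le c_2\Big(C+\ln\frac1{c_2}\Big)tn\le\frac{tn}{10}.
\]
By (\ref{Eq:rot}), outside an event of probability $e^{-tn/10}$, no vector of $\mathcal A$ with norm above $a\sqrt n$ is $k$-sparse in $\phi_\delta$.
Step 1 then gives $k^*(\phi_\delta)>k$.
Finally, $tn\ge10\ell$. This is clear if $t\ge n^{-1/2}$, and follows from $\ln(1/t)\le c_2tn$ otherwise.
\end{proof}

Taking $\delta=1$ and an independent, uniformly random $\phi_0$, we obtain a counterpart of \cite{BKN} for uniform sources.

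\begin{corollary}\label{th:generic}
For a uniformly random orthonormal transform $\phi$, we have $k^*(\phi)\ge cn$ with probability at least $1-1/n$.~$\blacksquare$
\end{corollary}

\section{Layered Sparse Sources}
\label{sec:Layers}

From now on, $n$ is a power of two.
An upper bound requires $n$ marginals to be matched exactly, although the rotation distorts each one differently.
The next lemma replaces these equalities by inequalities. Its proof is the separation argument of Strassen \cite{Strassen}.

\begin{lemma}\label{th:anchor}
Let $\mathcal K\subseteq[-1,1]^n$ be compact, with $\mathcal K=-\mathcal K$.
Suppose that for every $\beta\in[0,1]^n$ there is a random vector $Z\in\mathcal K$ such that
\begin{equation}\label{Eq:anchor}
\Prob\big(|Z_v|\in E\setminus\{\beta_v\}\big)\le\mathrm{Leb}(E)\qquad\text{for all $v$ and all Borel }E\subseteq[0,1].
\end{equation}
Then $\mathcal K$ supports a uniform source.
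\end{lemma}

\begin{proof}
As $Z$ ranges over the random vectors in $\mathcal K$, the $n$-tuples of laws of $|Z_1|,\dots,|Z_n|$ form a convex, weak-$*$ compact set.
Suppose that it omits the tuple of uniform laws.
Then there are continuous functions $h_v$ with $\sum_v\E h_v(|Z_v|)>\sum_v\int_0^1h_v$ for every such $Z$.
After adding constants, we may assume that $h_v$ has minimum $0$, attained at some $\beta_v$.
The vector in (\ref{Eq:anchor}) then has $\E h_v(|Z_v|)\le\int_0^1h_v$ for every $v$, a contradiction.
So some $Z\in\mathcal K$ has every $|Z_v|$ uniform on $[0,1]$, and we multiply it by an independent random sign.
\end{proof}

We call $\beta_v$ the \textit{anchor} of node $v$.
We will build, for any anchors, a sparse vector whose marginal densities stay below the uniform density and whose remaining mass sits on the anchors.

\subsection*{Admissible transforms}

Divide the nodes into consecutive \textit{groups} of $16$. We call $\phi_0$ \textit{$(k_0,b)$-admissible} if:
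\begin{itemize}
\item[(i)] every vector supported on one group and having zero sum is $15$-sparse in $\phi_0$;
\item[(ii)] for every dyadic interval $I$ of at least $n^{1/4}$ nodes, there is a random \textit{pattern} $y\in\{\pm1\}^n$, constant on groups, such that $y\one_I$ and $y\one_{I^c}$ are $k_0$-sparse in $\phi_0$, and $\norm{\E[y_v\,y]}^2\le b$ for all $v$.
\end{itemize}

\textit{Haar wavelets.}
The Haar wavelet transform $\phi^{\rm H}_0$ is $(n/b+\log_2n,\,b)$-admissible for every power of two $b\in[16,n]$.
Property (i) is immediate.
For (ii), start with the dyadic blocks of length $b$. If $I$ is shorter than $b$, repeatedly halve the block containing it until $I$ appears.
Give the resulting pieces independent random signs.
There are at most $n/b+\log_2n$ pieces, and a vector that is constant on each of them has at most that many Haar coefficients.
Moreover, $\E[y_vy]$ is the indicator of the piece containing $v$.

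\textit{A packet transform.}
Our second example, $\phi_0^{\rm P}$, is built in the manner of wavelet packets \cite{CW}.
Let $s$ be the least power of two above $\log_2n$, and divide the nodes into $N=n/(16s)$ consecutive \textit{cells}.
Let $h_0,\dots,h_{s-1}\in\{\pm1\}^{16s}$ be the rows of a Hadamard matrix of order $s$, with each entry repeated $16$ times.
For each $0\le i\le\log_2N$ and each dyadic interval of $2^i$ cells, take the $2^i$ vectors $W\otimes h_i$ supported on that interval, where $W$ runs over the rows of a Hadamard matrix of order $2^i$.
Add the $15$ Haar wavelets inside each group.
All these vectors are orthogonal. We normalize them and complete them to an orthonormal basis.

This transform is $(\log_2n,\,16s)$-admissible.
Indeed, $I^c$ is a disjoint union of at most $\log_2n$ dyadic intervals, each at least as long as $I$.
On $I$ and on each of these intervals, independently choose one of its vectors $W\otimes h_i$ uniformly, with a random sign.
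Since the columns of a Hadamard matrix are orthogonal, $\E[y_vy]$ vanishes outside the cell of $v$.

\subsection*{Splitting the uniform density}

Let $\phi_0$ be $(k_0,b)$-admissible, and put
\begin{equation}\label{Eq:eps}
\epsilon_0=\ell^3\max\big\{\delta^{3/2},\ \delta\sqrt{b/n},\ 1/n\big\},\qquad \epsilon=\ell^2\epsilon_0,\qquad \tau=\tan\delta,\qquad M=\mathrm{Id}+\tau J .
\end{equation}
We assume that $\epsilon$ is below a small absolute constant. Then $\tau\le2\delta$ and
\begin{equation}\label{Eq:small}
\delta^2\le\epsilon_0^{4/3}\ell^{-4},\qquad \delta\ell^2=o(\sqrt\epsilon).
\end{equation}
We will take $Z=Mx$. Since $M=O_\delta/\cos\delta$, the vector $Z$ is as sparse in $\phi_\delta$ as $x$ is in $\phi_0$.

For real $t$, define
\[
d(t)=|t|\max(1-|t|,0),\qquad \omega(t)=\min\{1,\epsilon_0/d(t)\},\qquad u(t)=(1-\omega(t))^3,
\]
with $\omega=1$ where $d=0$.
The function $d$ is $1$-Lipschitz, $u$ is $C^2$, and $0\le2-\int u\le C\epsilon_0\ell=o(\epsilon)$.

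Fix a non-zero even smooth function $f_*$, with $0\le f_*\le1/2$, supported on $1/64\le|t|\le1/32$.
Fix also a smooth $\vartheta\ge0$, supported on $[1/2,2]$, with $\sum_{j\in\mathbb Z}\vartheta(2^js)=1$ for $s>0$. Put
\begin{equation}
r_j=2^{-j},\qquad f_j(t)=\big(u(t)-f_*(t)\big)\,\vartheta\big(t^2d(t)/r_j\big).
\end{equation}
These functions are even and non-negative, and $u=f_*+\sum_jf_j$.
Since $t^2d(t)\ge\epsilon_0^3$ on the support of $u$, only $O(\ell)$ of them are non-zero. We discard the others.
Direct differentiation shows that, on the support of $f_j$,
\begin{equation}\label{Eq:smooth}
d\ge d_j:=\max(\epsilon_0,r_j/2),\qquad f_j\le1,\qquad |f_j'|\le C/d,\qquad |f_j''|\le C/d^2 .
\end{equation}

When $r_j\le2^{-6}$, the support of $f_j$ avoids $|t|=1/2$.
It then has an inner part, where $|t|\le(4r_j)^{1/3}$, and possibly an outer part, where $1-|t|\le16r_j$.
Suppose that the outer part is present, which forces $r_j\ge\epsilon_0/8$.
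On the inner part we then have $d\ge c\epsilon_0^{1/3}$ and $u-f_*\ge1/4$, so its mass is at least $cr_j^{1/3}$.
The outer mass is at most $32r_j$.
We can therefore choose a power of two $\rho_j\le1$, comparable to $r_j^{2/3}$, that is at least the outer fraction of the mass of $f_j$.
We write $f_j=g_j+\bar g_j$, where $\bar g_j$ is the inner part times a constant in $[0,1]$, chosen so that $\int g_j=\rho_j\int f_j$.

For all other $j$, we put $\rho_j=1$, $g_j=f_j$ and $\bar g_j=0$.
In every case $g_j$ and $\bar g_j$ satisfy (\ref{Eq:smooth}), we have $\rho_jn\ge n^{1/4}$, and
\begin{equation}\label{Eq:amp}
\sqrt{\rho_j}\,|t|\le Cr_j^{1/3}\ \text{ on supp } g_j,\qquad |t|\le Cr_j^{1/3}\ \text{ on supp }\bar g_j .
\end{equation}

\subsection*{The layers}

The law of $x$ is a mixture of the following layers. Their weights add up to $2$, so the uniform law corresponds to a weighted density of $1$.

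\textit{Ordinary layer $j$} has weight $(1-\epsilon)\int f_j$.
Draw a dyadic interval $I$ of length $\rho_jn$ uniformly, and then a pattern $y$ for $I$.
Independently, draw amplitudes $\xi$ and $\bar\xi$ with densities proportional to $g_j$ and $\bar g_j$. Set
\begin{equation}
x=\xi\,y\one_I+\bar\xi\,y\one_{I^c},
\end{equation}
where the second term is absent if $\rho_j=1$.

\textit{The anchoring layer} has weight $(1-\epsilon)\int f_*+\gamma$, where
\[
\gamma=2-(1-\epsilon)\int u=(2+o(1))\epsilon .
\]
Let $p$ be the ratio of $\gamma$ to this weight.
Draw a union $S$ of groups that contains each group with probability $p$ and has $\big||S|-pn\big|\le16$.
Thus $c\epsilon n\le|S|\le C\epsilon n\le n/2$.
Choose one of the four quarters of a group uniformly. Let $R$ consist of that quarter of every group in $S$, and let $F=S\setminus R$.
Independently, draw a pattern $y$ for the full interval, an amplitude $\xi$ with density proportional to $f_*$, and $\theta$ uniform on $[-1/2,1/2]$.

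The nodes of $F$ will be placed on their anchors, and the nodes of $R$ will absorb the change.
Let $\tilde\beta\in\R^F$ have entries $\pm\beta_v$, with the signs chosen greedily so that each group sum lies in $[-1,1]$.
Let $e$ equal $\pm(1,1,-1,-1)$ on each quarter in $R$, and $0$ elsewhere.
In both vectors, one overall sign per group remains free and is fixed in Appendix A.

Let $T:\R^F\to\R^n$ copy a vector on $F$, give each node of $R$ minus one quarter of the sum of that vector over its group, and vanish outside $S$.
Its images have zero group sums, and $\norm T=2$.
Hence $D=(\mathrm{Id}+\tau(JT)_F)^{-1}$ exists and $\norm D\le2$, where the subscript selects rows. Set
\begin{equation}\label{Eq:anchorlayer}
x=\xi(y+w_1)+\theta w_2+w_3,\qquad w_1=-TD(My)_F,\quad w_2=e-TD(Me)_F,\quad w_3=TD\tilde\beta .
\end{equation}
Since $(MT)_F=D^{-1}$, we have $Z_F=(Mx)_F=\tilde\beta$ exactly.

In every layer, $x$ is $(2k_0+C\epsilon n)$-sparse in $\phi_0$.

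\section{Sparsity Analysis for Layered Sources}
\label{sec:Analysis}

The layers are arranged so that messages at distance $r$ from $\pm1$ occur only in vectors of root-mean-square amplitude $O(r^{1/3})$.
The rotation then moves them by much less than $r$, and the random patterns make this displacement almost centered.
This gives the following bound.

\begin{theorem}\label{th:upper}
Let $n$ be a power of two, let $\phi_0$ be $(k_0,b)$-admissible, and let $0<\delta\le1$. With probability at least $1-1/n$,
\begin{equation}
k^*(\phi_\delta)\le2k_0+C\ell^5\big(1+\delta^{3/2}n+\delta\sqrt{bn}\big).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

For the packet transform, $k_0$ and $b$ are $O(\ell)$, and $\delta\sqrt n=n^{-1/6}(\delta^{3/2}n)^{2/3}$.
The last term is therefore absorbed by the others.
Combining this with theorem~\ref{th:lower}, or with $k^*\ge1$ when $\delta<1/n$, shows that the bound for arbitrary transforms cannot be improved beyond logarithmic factors.

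\begin{corollary}\label{th:packet}
Let $n$ be a power of two and $0<\delta\le1$. With probability at least $1-2/n$,
\begin{equation}
c\,\ell^{-7/4}\big(1+\delta^{3/2}n\big)\le k^*(\phi^{\rm P}_\delta)\le C\ell^5\big(1+\delta^{3/2}n\big).~~\blacksquare
\end{equation}
\end{corollary}

For Haar wavelets, a small $b$ requires a large $k_0$. The resulting loss is unavoidable.

\begin{theorem}\label{th:haar}
Let $n$ be a power of two, $0<\delta\le1$, and $K=1+\delta^{3/2}n+(\delta n)^{2/3}$. With probability at least $1-3/n$,
\begin{equation}
c\,\ell^{-7/4}K\le k^*(\phi^{\rm H}_\delta)\le C\ell^5K .
\end{equation}
\end{theorem}
\begin{proof}
For the upper bound, use theorem~\ref{th:upper} with $n/b$ within a factor of two of $\max\{1,(\delta n)^{2/3}\}$.
The lower bound is trivial for $\delta<1/n$.
Otherwise, theorem~\ref{th:lower} accounts for the term $\delta^{3/2}n$, which dominates $K$ when $\delta\ge n^{-2/5}$.
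In Appendix B, we show that $k^*(\phi^{\rm H}_\delta)\ge c(\delta n)^{2/3}$ with probability at least $1-1/n$ whenever $\delta\le n^{-1/3}$.
\end{proof}

For $\delta=n^{-\alpha}$ with $\alpha>0$ fixed, these results give the following limits in probability:
\begin{equation}
\frac{\ln k^*(\phi^{\rm P}_\delta)}{\ln n}\to\max\Big\{0,\ 1-\frac{3\alpha}2\Big\},\qquad
\frac{\ln k^*(\phi^{\rm H}_\delta)}{\ln n}\to\max\Big\{0,\ 1-\frac{3\alpha}2,\ \frac{2(1-\alpha)}3\Big\}.
\end{equation}
No sequence of nominal transforms has a smaller exponent than the first one.

\section{Conclusion}
\label{sec:Conclusion}

We have determined, up to logarithmic factors and for $n$ a power of two, how much sparsity exactly uniform messages can retain under a random rotation of the transform.
A sparsity of $n^{o(1)}$ survives up to angles of $n^{-2/3+o(1)}$ for the best transform, and only up to $n^{-1+o(1)}$ for Haar wavelets.
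For any fixed angle, or for a uniformly random transform, the source model of \cite{NL} is with high probability empty unless $k$ is proportional to $n$.
In those cases, a load guarantee that grows at least linearly in $k$ cannot improve on the order $n$ of packet forwarding.

These are statements about the source model, and they are not converse bounds on the network load.
They also rely on exact uniformity, and they do not exclude very sparse sources with approximately uniform marginals.
The exact logarithmic factors remain open, as does the exponent for the rotated cosine transform.

\section*{Appendix A: Proof of theorem~\ref{th:upper}}

If $\epsilon$ exceeds a small absolute constant, the claim follows from $k^*\le n$.
Otherwise we use the layers of section~\ref{sec:Layers}, and verify (\ref{Eq:anchor}) for the set $\mathcal K$ of vectors in $[-1,1]^n$ that are $(2k_0+C\epsilon n)$-sparse in $\phi_\delta$.

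\textit{Step 1: a good rotation.}
Call a pattern $y$ for $I$ \textit{good} if
\begin{equation}\label{Eq:good1}
\norm{J(y\one_K)}_\infty\le\ell\sqrt{|K|/n}\qquad\text{for }K\in\{I,I^c\}.
\end{equation}
Call an outcome $(S,R,y)$ of the anchoring layer good if $y$ is good and
\begin{equation}\label{Eq:good2}
|(Jw_1)_v|\le C\ell\sqrt\epsilon\ \ \text{for }v\notin S,\qquad |(Jw_1)_v|\le C\ell\ \ \text{for }v\in S .
\end{equation}
For a fixed outcome and a random $J$, condition (\ref{Eq:good1}) fails with probability at most $e^{-c\ell^2}$, by (\ref{Eq:sphere}).

We show the same for (\ref{Eq:good2}).
We always have $\norm{w_1}\le4(\sqrt{|S|}+\tau\sqrt n)\le C\sqrt{\epsilon n}$.
The resolvent identity for $D$ gives $\norm{w_1(J)-w_1(J')}\le C\tau\sqrt n\,\norm{J-J'}$.
So $(Jw_1)_v$ is $C\sqrt{\epsilon n}$-Lipschitz in $J$, and by (\ref{Eq:conc}) it is within $\ell\sqrt\epsilon$ of its mean except with probability $2e^{-c\ell^2}$.

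To bound the mean, take two groups that are both inside $S$ or both outside $S$.
Let $P$ exchange them and multiply both by the product of their signs in $y$.
Then $P\in SO(n)$, $Py=y$ and $w_1(PJP^T)=Pw_1(J)$.
Since $PJP^T$ has the law of $J$, the vector $\E[Jw_1]$ is fixed by $P$.
Its restrictions to the groups inside $S$ thus have equal norms, and so do its restrictions to the groups outside $S$.
Its total norm is at most $C\sqrt{\epsilon n}$.
Hence its entries are at most $C$ inside $S$ and at most $C\sqrt\epsilon$ outside $S$, as required.

There are fewer than $2n$ dyadic intervals.
By Fubini's theorem, Markov's inequality and (\ref{Eq:sphere}), with probability at least $1-1/n$ the matrix $J$ has the following properties:
\begin{itemize}
\item the pattern for each $I$, and the outcome of the anchoring layer, are good with probability at least $1-n^{-3}$;
\item every entry of $J$ is at most $\ell/\sqrt n$ in magnitude;
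\item for all $I$, $K\in\{I,I^c\}$ and $v$,
\begin{equation}\label{Eq:mean}
\big|\E_y\big[y_v(J(y\one_K))_v\big]\big|=\big|\big(J(\E[y_vy]\one_K)\big)_v\big|\le\ell\sqrt{b/n}.
\end{equation}
\end{itemize}
None of these properties involves $\beta$.
We fix such a $J$, and then an arbitrary $\beta$.
We discard all outcomes that are not good, which removes at most a fraction $n^{-3}$ of the weight.

It remains to fix the free signs in $e$ and $\tilde\beta$.
The vectors $w_2$ and $w_3$ are images of $e$ and $\tilde\beta$ under linear maps into $\R^S$ of norm at most $C$.
So $(Jw_2)_v$ and $(Jw_3)_v$ are linear forms in the free signs, with coefficient vectors of norm at most $C\ell\sqrt\epsilon$.
By Hoeffding's inequality and a union bound, for each $(S,R)$ there is a choice of signs with
\begin{equation}\label{Eq:signs}
\norm{Jw_2}_\infty+\norm{Jw_3}_\infty\le C\ell^2\sqrt\epsilon .
\end{equation}

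We now fix a node $v$ and bound the weighted density of $y_vZ_v$, leaving out the outcomes with $v\in F$.

\textit{Step 2: the ordinary layers.}
In layer $j$, condition on $I$ and suppose first that $v\in I$. Then
\[
y_vZ_v=(1+A)\xi+B,\qquad A=\tau y_v(J(y\one_I))_v,\qquad B=\tau\bar\xi\,y_v(J(y\one_{I^c}))_v ,
\]
and $(A,B)$ is independent of $\xi$.
Since $\Prob(v\in I)=\rho_j$, the weighted density of $\xi$ in this case is $(1-\epsilon)g$, with $g=g_j$.
If $v\notin I$, the same holds after exchanging $(I,\xi,g_j)$ with $(I^c,\bar\xi,\bar g_j)$.
In both cases, (\ref{Eq:amp}) and (\ref{Eq:good1}) give $|A|\le2\delta\ell$ and
\[
|At+B|\le\sigma_j:=C\delta\ell r_j^{1/3}\qquad\text{for all }t\in\mathrm{supp}\,g .
\]
By (\ref{Eq:small}) and $d_j\ge\max(\epsilon_0,r_j/2)$,
\begin{equation}\label{Eq:sigma}
\sigma_j^2\le C\epsilon_0^{4/3}\ell^{-2}d_j^{2/3}\le C\epsilon_0d_j/\ell^2,\qquad A^2\le C\epsilon_0/\ell^2 .
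\end{equation}
In particular $\sigma_j\le d_j/2$. Since $1-|t|\ge d_j$ on the support of $g$, it follows that $|Z_v|\le1$.

Fix $t\in\R$. The affine map with coefficients $1+A$ and $B$ carries $g$ to a density whose value at $t$ is $\Psi(1)$, where
\[
\Psi(s)=\frac{g(t_s)}{1+sA},\qquad t_s=\frac{t-sB}{1+sA},\qquad 0\le s\le1 .
\]
Derivatives with respect to $s$ satisfy $t_s'=-(At_s+B)/(1+sA)$ and $t_s''=-2At_s'/(1+sA)$.
If $t_s\notin\mathrm{supp}\,g$, then $\Psi''(s)=0$.
Otherwise $|t-t_s|=s|At_s+B|\le d_j/2$, so $d(t)$ is comparable to $d(t_s)$ and $d(t)\ge d_j/2\ge\epsilon_0/2$.
By (\ref{Eq:smooth}) and (\ref{Eq:sigma}),
\[
|\Psi''(s)|\le C\big(\sigma_j^2/d(t)^2+A^2\big)\le C\omega(t)/\ell^2 .
\]
Taylor's formula therefore gives
\begin{equation}\label{Eq:taylor}
\Psi(1)\le g(t)-A\big(tg'(t)+g(t)\big)-Bg'(t)+C\omega(t)/\ell^2 .
\end{equation}

We integrate (\ref{Eq:taylor}) over the good outcomes.
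The term in $B$ vanishes, because the other amplitude is symmetric and independent of $y$.
For the term in $A$, we use (\ref{Eq:mean}) and the bound $|A|\le\tau\sqrt n$ on discarded outcomes:
\begin{equation}\label{Eq:meanA}
\big|\E[A;\ y\text{ good}\mid I]\big|\le\tau\ell\sqrt{b/n}+\tau n^{-5/2}\le C\epsilon_0/\ell^2 .
\end{equation}
By (\ref{Eq:smooth}), this term also contributes at most $C\omega(t)/\ell^2$.
We sum over both cases and over the $O(\ell)$ layers, and use $u\le1-\omega$.
The ordinary layers contribute a weighted density of at most
\begin{equation}\label{Eq:ordinary}
(1-\epsilon)\big(u-f_*+C\omega/\ell\big)\le(1-\epsilon)(1-f_*).
\end{equation}

\textit{Step 3: the anchoring layer.}
Before discarding, the case $v\notin S$ has weight $(1-\epsilon)\int f_*$. In this case $y_vZ_v=(1+A_0+A_1)\xi+B$, where
\[
A_0=\tau y_v(Jy)_v,\qquad A_1=\tau y_v(Jw_1)_v,\qquad B=\tau y_v(\theta Jw_2+Jw_3)_v .
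\]
These coefficients are independent of $\xi$.
We have $|A_0|\le2\delta\ell$, and (\ref{Eq:small}), (\ref{Eq:good2}) and (\ref{Eq:signs}) give $|A_1|+|B|=o(\epsilon)$. In particular $|Z_v|\le1$.
Since $y$ is independent of $S$, the mean of $A_0$ over the good outcomes with $v\notin S$ is $o(\epsilon)$, as in (\ref{Eq:meanA}).
The function $f_*$ has bounded derivatives, and $A_0^2=o(\epsilon)$.
The same Taylor expansion thus bounds the contribution of this case by $(1-\epsilon)f_*+o(\epsilon)$.

The case $v\in R$ has weight at most $\gamma/4$.
Let $F_v$ be the $12$ nodes of $F$ in the group of $v$.
The definition of $T$ gives $x_v=4\xi y_v+\theta e_v-\frac14\sum_{f\in F_v}x_f$, and $x_f=\tilde\beta_f-\tau(Jx)_f$ on $F$. Hence
\[
Z_v=4\xi y_v+\theta e_v-\frac14\sum_{f\in F_v}\tilde\beta_f+\tau\Big((Jx)_v+\frac14\sum_{f\in F_v}(Jx)_f\Big).
\]
By (\ref{Eq:good1}), (\ref{Eq:good2}) and (\ref{Eq:signs}), the last term and its derivative in $\theta$ are both $O(\delta\ell^2)=o(1)$.
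So $|Z_v|\le\frac18+\frac12+\frac14+o(1)\le1$.
Moreover, $Z_v$ is affine in $\theta$ with slope $\pm1+o(1)$, so its conditional density is at most $1+o(1)$.
This case contributes at most $(1/2+o(1))\epsilon$.

In the remaining case, $v\in F$, we have $|Z_v|=\beta_v$.

\textit{Step 4: summation.}
Every good outcome gives $Z\in\mathcal K$.
Adding Step 3 to (\ref{Eq:ordinary}), the weighted density of $y_vZ_v$ on $\{v\notin F\}$ is at most $1-\epsilon/2+o(\epsilon)$.
The total weight retained is at least $2(1-n^{-3})$, and $n^{-3}=o(\epsilon)$.
After normalization, the density is therefore at most $1/2$.
This proves (\ref{Eq:anchor}), and lemma~\ref{th:anchor} completes the proof.~$\blacksquare$

\section*{Appendix B: The remaining lower bound in theorem~\ref{th:haar}}

The idea is that a sparse Haar vector takes equal values on almost every pair of sibling nodes.
The rotation gives the two siblings slightly different powers, and too few pairs are free to undo this.

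Let $\delta\le n^{-1/3}$ and $k=\lfloor c_3(\delta n)^{2/3}\rfloor\le n^{4/9}$, with $c_3$ small. We may assume $k\ge1$.
Let $m$ be a power of two with $10^4k\le m<2\cdot10^4k$, and divide the nodes into $m$ dyadic blocks.
For each sibling pair $p=\{v,v+1\}$ with $v$ odd, let $\psi_p$ be its Haar wavelet, with entries $(1,-1)/\sqrt2$.
Let $u_p$ be the normalized indicator of the block containing $p$, and write $x_p$ for $x_v$.
With $\chi$ denoting clipping to $[-1,1]$, define
\[
\alpha_p=\chi\big(\sqrt n\,\langle\psi_p,Ju_p\rangle\big),\qquad H(J,x)=\sum_p\alpha_p\,\chi(x_p)\,\langle\psi_p,Jx\rangle .
\]
Let $\mathcal S$ be the set of vectors of norm at most $\sqrt n$ that are $k$-sparse in $\phi^{\rm H}_0$.

\textit{The mean of $H$.}
Fix $x\in\mathcal S$.
The vector $J^T\psi_p$ is uniform on the unit sphere of $\psi_p^\perp$, and this subspace contains $u_p$.
By symmetry,
\[
\E\big[\alpha_p\langle\psi_p,Jx\rangle\big]=\kappa\,\langle u_p,x\rangle/\sqrt n=\kappa\,\bar x_p/\sqrt m ,
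\]
where $\bar x_p$ is the average of $x$ over the block of $p$, and $\kappa=\E[\zeta\chi(\zeta)]$ with $\zeta=\sqrt n\langle\psi_p,Ju_p\rangle$.
Since $\zeta$ tends in law to a standard normal variable, $\kappa\ge1/2$ for large $n$.

The vector $x$ is constant on all but at most $k$ blocks.
A block on which it is constant contributes at least $\frac12\sum_v\chi(x_v)^2$ to $\sum_p\bar x_p\chi(x_p)$, with $v$ ranging over that block.
The other blocks contain at most $n/10^4$ nodes, and by the Cauchy--Schwarz inequality they contribute at most $n/200$ in absolute value.
Therefore
\begin{equation}\label{Eq:Hmean}
\E H(J,x)\ge\frac{\kappa}{2\sqrt m}\Big(\norm{\chi(x)}^2-\frac n{50}\Big).
\end{equation}

\textit{Concentration of $H$.}
The matrices $\psi_pu_p^T$ are orthonormal, and $\chi$ is $1$-Lipschitz.
By the Cauchy--Schwarz inequality, $H$ is $2n$-Lipschitz in $J$ and $2\sqrt n$-Lipschitz in $x\in\mathcal S$.
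The set $\mathcal S$ has a $1$-net of size at most $e^{2k\ell}$.
By (\ref{Eq:conc}), with probability at least $1-1/n$,
\begin{equation}\label{Eq:Hconc}
|H(J,x)-\E H(J,x)|\le C\sqrt{nk\ell}\qquad\text{for all }x\in\mathcal S .
\end{equation}

\textit{Comparison of powers.}
Fix such a $J$, and suppose that $X$ is a uniform source that is $k$-sparse in $\phi^{\rm H}_\delta$.
Then $X=x+\tau Jx$ for a random $x\in\mathcal S$, where $\tau=\tan\delta$.
All messages have the same second moment, so
\[
Q=\sum_{p=\{v,v+1\}}\alpha_p\,(X_v^2-X_{v+1}^2)
\]
has mean zero over the source.

For all but at most $k$ pairs we have $x_v=x_{v+1}$, and then
\[
X_v^2-X_{v+1}^2=\sqrt2\,\tau\,(X_v+X_{v+1})\langle\psi_p,Jx\rangle .
\]
Since $X\in[-1,1]^n$, we have $\norm{X-\chi(x)}\le\norm{X-x}\le\tau\sqrt n$.
Replacing $X_v+X_{v+1}$ by $2\chi(x_p)$ on these pairs therefore changes their sum by at most $C\tau^2n$.
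The exceptional pairs contribute at most $k$ to $Q$, and at most $\sqrt{kn}$ to $H$, in absolute value. Hence
\[
Q\ge2\sqrt2\,\tau\big(H(J,x)-\sqrt{kn}\big)-C\tau^2n-k .
\]
Also, $\norm{\chi(x)}^2\ge\norm X^2-2\tau n$, and $\norm X^2$ has mean $n/3$.
We insert (\ref{Eq:Hmean}) and (\ref{Eq:Hconc}), and average over the source:
\[
0\ge\tau\Big(\frac{cn}{\sqrt k}-C\sqrt{nk\ell}-C\tau n\Big)-k .
\]
As $k\le n^{4/9}$ and $\tau\le2n^{-1/3}$, the last two terms in the parentheses are $o(n/\sqrt k)$.
So $k^{3/2}\ge c\,\delta n$, with $c$ independent of $c_3$.
This is a contradiction when $c_3$ is small enough, and hence $k^*(\phi^{\rm H}_\delta)>c_3(\delta n)^{2/3}$.~$\blacksquare$

\begin{thebibliography}{99}

\bibitem{NL} M.~Nabaee and F.~Labeau, ``Non-adaptive distributed compression in networks,'' arXiv:1301.5973, 2013.

\bibitem{WGR} W.~Wang, M.~Garofalakis and K.~Ramchandran, ``Distributed sparse random projections for refinable approximation,'' in \textit{Proc.\ IPSN}, 2007.

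\bibitem{NL1} M.~Nabaee and F.~Labeau, ``Quantized network coding for sparse messages,'' arXiv:1201.6271, 2012.

\bibitem{ST} D.~A. Spielman and S.-H. Teng, ``Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time,'' \textit{J.\ ACM}, vol.~51, 2004.

\bibitem{Strassen} V.~Strassen, ``The existence of probability measures with given marginals,'' \textit{Ann.\ Math.\ Statist.}, vol.~36, 1965.

\bibitem{WW} B.~Wang and R.~Wang, ``Joint mixability,'' \textit{Math.\ Oper.\ Res.}, vol.~41, 2016.

\bibitem{SCPW} J.~Saunderson, V.~Chandrasekaran, P.~A. Parrilo and A.~S. Willsky, ``Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting,'' arXiv:1204.1220, 2012.

\bibitem{DL} L.~Devroye and G.~Letac, ``Copulas with prescribed correlation matrix,'' in \textit{S\'eminaire de Probabilit\'es XLVII}, Springer, 2015, pp.~585--601.

\bibitem{WWW} B.~Wang, R.~Wang and Y.~Wang, ``Compatible matrices of Spearman's rank correlation,'' arXiv:1810.03477, 2018.

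\bibitem{DF} P.~Diaconis and D.~Freedman, ``Asymptotics of graphical projection pursuit,'' \textit{Ann.\ Statist.}, vol.~12, 1984.

\bibitem{BKN} P.~J. Bickel, G.~Kur and B.~Nadler, ``Projection pursuit in high dimensions,'' \textit{Proc.\ Natl.\ Acad.\ Sci.\ USA}, vol.~115, 2018.

\bibitem{Meckes} E.~S. Meckes, \textit{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.

\bibitem{CW} R.~R. Coifman and M.~V. Wickerhauser, ``Entropy-based algorithms for best basis selection,'' \textit{IEEE Trans.\ Inf.\ Theory}, vol.~38, 1992.

\end{thebibliography}

\end{document}
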